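# THE COST OF EXPLICIT SCHEMES WITH COORDINATEWISE RESOLVENTS FOR SPLIT VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study schemes composed of nonexpansive affine mappings and coordinatewise nonexpansive mappings. An example is the anchored viscosity algorithm for a split variational inclusion with coordinatewise resolvents. For a nonexpansive mapping on a subset of the Euclidean unit ball, a nonnegative rank determines, up to a polynomial in the dimensions and the accuracy, how many scalar nonlinear operations such a scheme needs. For metric projections, the viscosity algorithm on a suitable split problem attains this cost up to a polynomial. For the projection onto the $n\times n$ positive semidefinite cone, any fixed Frobenius error below $1/2$ on the unit ball requires $\exp(cn^{1/12})$ rounds for large $n$, even with infinitely many auxiliary variables. A linear mapping has error $1/2$. We obtain a corresponding threshold for polyhedral approximation of the cone.

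*2020 Mathematics Subject Classification:* 47H09, 47J25, 52A27, 90C22.

*Keywords:* Nonexpansive mapping, split variational inclusion, nonnegative rank, semidefinite cone.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and maximal monotone operators $B_i$ on $H_i$ with resolvents $J_\lambda^{B_i}$. The *split variational inclusion problem* (SVIP), a special case of a problem of Moudafi [14], asks for a point of

$$\Gamma=\{x\in H_1:\ 0\in B_1(x),\ 0\in B_2(Ax)\}. \tag{1.1}$$

In 2015, following Byrne, Censor, Gibali and Reich [6] and Kazmi and Rizvi [11], Zhang and Xu [18] studied the explicit algorithm

$$\begin{cases}u_n=J_\lambda^{B_1}\big(x_n+\beta A^*(J_\lambda^{B_2}-I)Ax_n\big),\\ x_{n+1}=\alpha_n\gamma V(x_n)+(I-\mu\alpha_nF)Su_n.\end{cases} \tag{1.2}$$

Here $S$ is nonexpansive, $V$ and $F$ are Lipschitzian, $F$ is strongly monotone and $0<\beta<1/\|A\|^2$. Under conditions on the parameters, they obtained strong convergence to the solution of a variational inequality over $Fix(S)\cap\Gamma\neq\emptyset$. The *anchored form* of (1.2) is the case $F=I$, $\mu=\gamma=1$, $V\equiv x_0$, $\alpha_n\in(0,1)$. Its limit is the projection of $x_0$ onto $Fix(S)\cap\Gamma$.

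The algorithm is only as explicit as its ingredients. A main purpose of the split form is to put the coupling between variables into $A$, so that the resolvents act on one coordinate at a time. In principle nothing is lost. Every closed convex subset of a separable Hilbert space is a countable intersection of half-spaces, so it has the form (1.1) with such resolvents. Convergence theorems do not say what this reduction costs. Which mappings $S$ can be evaluated cheaply by these operations? Which sets have a split formulation on which (1.2) is fast?

Related questions have arisen in two other areas. Goujon [9] proved that ReLU networks with weights of norm at most one approximate every nonexpansive mapping between Euclidean spaces on compact sets, without control of their size. Murari, Furuya and Schönlieb [15] proved density for other architectures, and depth bounds are studied in [19].

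In linear programming, Yannakakis [17] expressed the size of extended formulations as a nonnegative rank, and Hertrich and Loho [10] connected such formulations with networks that compute support functions. Ben-Tal and Nemirovski [3] found small polyhedral approximations of the second-order cone. For semidefinite constraints, Braun, Fiorini, Pokutta and Steurer [5] and Fawzi [8] proved lower bounds in which the error is measured by dilation or Gaussian width. The Frobenius error of relaxations by principal submatrices was estimated in [4].

In this paper a *scheme* is a composition of nonexpansive affine mappings and coordinatewise nonexpansive mappings. We prove the following.

- For a nonexpansive $S$ on a subset of the Euclidean unit ball, the number of scalar nonlinear operations needed to approximate $S$ is polynomially related to the nonnegative rank of $\|x-y\|^2-\|Sx-Sy\|^2+\varepsilon$ (Theorem 3.1).
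- For projections onto compact convex sets, this number is polynomially related to the approximate extension complexity. The anchored form of (1.2), on a suitable SVIP, attains it up to a polynomial (Theorem 3.2).
- For fixed $\varepsilon<1/2$ and large $n$, a scheme needs $\exp(cn^{1/12})$ rounds to approximate the projection onto the $n\times n$ positive semidefinite cone within $\varepsilon$ on the Frobenius unit ball (Theorem 3.3). The auxiliary spaces may be infinite dimensional, and the threshold $1/2$ is sharp.
- For fixed $\varepsilon<1$ and large $n$, an outer polyhedral approximation of the part of that cone in the unit ball, with Frobenius error $\varepsilon$, has extension complexity at least $\exp(cn^{1/12})$ (Theorem 4.1). The threshold $1$ is sharp.

The polynomial relations involve the dimensions and $1/\varepsilon$, and allow a polynomial change of $\varepsilon$. The upper bounds assert that schemes exist, not that they are easy to find. The lower bounds for schemes do not cover steps that fail to be nonexpansive, such as inertial extrapolation. The exponent $1/12$ is not claimed to be optimal.

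Several tools are borrowed. Theorem 3.1 uses the lurking isometry argument of interpolation theory [1] and the repetition device of Belovs and Yolcu [2]. The lower bounds use the correspondence between symmetric statistics and Wiener chaos [7], Lindeberg replacement as in [13], and hypercontractivity, which Fawzi [8] also applied to the semidefinite cone. The new ingredient is Lemma 2.8, a one-sided invariance principle whose error is exponentially small in a power of the sample size.

## 2. Preliminaries

All Hilbert spaces below are separable and carry a chosen orthonormal basis. We write $\mathbb B$ for the closed unit ball, $\Delta f=f(x)-f(y)$, and $s_\pm=\max\{\pm s,0\}$, taken coordinatewise for vectors. The space $\mathbb S^n$ of symmetric matrices carries the Frobenius norm, and $P_+$ is the projection onto its positive semidefinite cone $\mathbb S^n_+$. Norms in $L_q$ are written $\|\cdot\|_q$.

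**Definition 2.1.** A self-mapping $\Sigma$ of a Hilbert space is *coordinatewise* if $\Sigma(z)=(\sigma_k(z_k))_k$ with every $\sigma_k:\mathbb R\to\mathbb R$ nonexpansive. The $\sigma_k$ other than the identity are its *gates*. A maximal monotone operator is coordinatewise if its resolvents are. A *scheme with $t$ rounds* is a composition

$$T=U_t\Sigma_tU_{t-1}\cdots\Sigma_1U_0,$$

where the $\Sigma_i$ are coordinatewise and the $U_i$ are nonexpansive affine mappings between Hilbert spaces. Its *size* is the total number of gates, which may be infinite. For a mapping $S$ on a set $D$, let $N_\varepsilon(S)$ be the least size of a scheme $T$ with $\sup_D\|T-S\|\le\varepsilon$.

**Definition 2.2.**

- The *nonnegative rank* $\operatorname{rank}_+M$ of a kernel $M$ is the least $R$ such that $M(x,y)=\langle a(x),b(y)\rangle$ with $a,b$ taking values in $\mathbb R^R_+$.
- The *defect* of $S$ is $r_S(x,y)=\|x-y\|^2-\|Sx-Sy\|^2$. We put $R_\varepsilon(S)=\operatorname{rank}_+(r_S+\varepsilon)$.
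- A polyhedron $Q$ has a *lift of size $R$* if $Q=\{y:(y,b)\in W\text{ for some }b\in\mathbb R_+^R\}$ for an affine subspace $W$. The *approximate extension complexity* $\operatorname{xc}_\varepsilon(K)$ is the least size of a lift of a polyhedron $Q$ with $K\subset Q\subset K+\varepsilon\mathbb B$.
- An *elementary kernel with arguments $a,b$* has the form
$$\big(p(a(x))-p(b(y))\big)\big(q(a(x))-q(b(y))\big),$$
where $a,b$ are real functions and $p,q:\mathbb R\to\mathbb R$ are nondecreasing and $2$-Lipschitzian.

A square $(a(x)-b(y))^2$ is elementary. So is the defect of a gate $\sigma$, with $p=I+\sigma$ and $q=I-\sigma$.

**Lemma 2.3.** *Let $B_1,B_2$ be coordinatewise and let $S$ be affine and nonexpansive. In the anchored form of (1.2), the mapping $x_0\mapsto x_n$ is a scheme with $2n$ rounds and size at most $n(\dim H_1+\dim H_2)$.*

*Proof.* If $T$ is a scheme and $c>0$, so is $cT(\cdot/c)$. To form $\theta T+(1-\theta)T'$, first apply $x\mapsto(\sqrt\theta x,\sqrt{1-\theta}\,x)$. Then run the two rescaled schemes side by side, and apply $(y,y')\mapsto\sqrt\theta y+\sqrt{1-\theta}\,y'$. Sizes add, and the number of rounds is the larger of the two.

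Now let $c=\sqrt{\beta/2}$. Apply the linear isometry $x\mapsto(cAx,(I-c^2A^*A)^{1/2}x)$, then $c(2J_\lambda^{B_2}-I)(\cdot/c)$ in the first component, and then the adjoint of the isometry. The result is $x+\beta A^*(J_\lambda^{B_2}-I)Ax$. Thus $x_n\mapsto u_n$ takes two rounds, and induction finishes the proof. □

**Lemma 2.4.** (cf. [5, 17])

(i) *If $0\le M\le m$, $\operatorname{rank}_+M\le R$ and $s>0$, then the factors can be chosen with $a_k\le s/\sqrt R$ and $b_k\le m\sqrt R/s$. In particular, $\|a\|\le s$ and $\|b\|\le mR/s$.*

(ii) *If $Q\ne\emptyset$ has a lift of size $R$ and the affine functions $f_i$ are nonnegative on $Q$, then the kernel $(i,y)\mapsto f_i(y)$, $y\in Q$, has nonnegative rank at most $R+1$.*

*Proof.* For (i), discard the terms that vanish identically and rescale the others, using $\sup a_k\sup b_k\le m$. For (ii), linear programming duality gives $f_i(y)=\langle a_i,b\rangle+c_i$ on $W$, with $a_i\ge0$ and $c_i\ge0$. □

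**Lemma 2.5.** *If the arguments of an elementary kernel $M$ take values in a common interval of length $2$, then $\operatorname{rank}_+(M+16/l^2)\le4l$ for every integer $l\geq1$.*

*Proof.* Divide the interval into $l$ equal parts. If $a(x)$ belongs to the part $[c_0,c_1]$, write $p(a(x))=\sum_i s_i(x)p(c_i)$ and $q(a(x))=\sum_j t_j(x)q(c_j)$ as convex combinations. Then

$$M(x,y)+\frac{16}{l^2}=\sum_{i,j=0}^1s_i(x)t_j(x)\Big[\big(p(c_i)-p(b(y))\big)\big(q(c_j)-q(b(y))\big)+\frac{16}{l^2}\Big].$$

If $b(y)\notin[c_0,c_1]$, the product in each bracket is nonnegative. Otherwise both of its factors have modulus at most $4/l$. So each part contributes four nonnegative terms of rank one. □

**Lemma 2.6.** ([12]) *If $T$ is a nonexpansive self-mapping of a Hilbert space, $Tz^*=z^*$ and $z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}Tz_n$, then $\|z_n-Tz_n\|\le2\|z_0-z^*\|/(n+1)$.*

**Lemma 2.7.** ([16, Chapters 9 and 11]) *Let $f\in L_2$ be a function of finitely many independent uniform signs, or of standard Gaussian variables. Let $f^{[j]}$ be its Walsh or Hermite component of degree $j$. For $q\ge2$,*

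$$\Big\|\sum_j(q-1)^{-j/2}f^{[j]}\Big\|_q\le\|f\|_2 .$$

In particular $\|f^{[j]}\|_q\le(q-1)^{j/2}\|f^{[j]}\|_2$. By Minkowski's inequality this also holds for functions with values in a Hilbert space. Duality and Hölder's inequality give

$$\|f^{[j]}\|_2\le(q-1)^{j/2}\|f\|_1^{1-2/q}\|f\|_2^{2/q}. \tag{2.1}$$

The last two lemmas are new and carry the lower bounds. Let $E=\mathbb R^{n(n-1)/2}$, with the standard Gaussian measure. The Hermite tensors are defined by

$$\exp\big(\langle v,g\rangle-\tfrac12\|v\|^2\big)=\sum_j\frac1{j!}\langle v^{\otimes j},\mathrm{He}_j(g)\rangle. \tag{2.2}$$

For $f\in L_2(E)$ put $f_j=\mathbb E[f(g)\mathrm{He}_j(g)]$. Then $f^{[j]}=\langle f_j,\mathrm{He}_j\rangle/j!$ and $\|f^{[j]}\|_2^2=\|f_j\|^2/j!$.

For uniform $z\in\{-1,1\}^n$, the vector $\varphi(z)=(z_az_b)_{a<b}\in E$ has mean zero and identity covariance. Let $\Omega=(\{-1,1\}^n)^k$ carry the uniform measure. Fix $0<\delta<1$, put $\tau=\delta/\sqrt k$, and define

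$$(\Theta f)(z_1,\dots,z_k)=\sum_{\mathcal I\subset\{1,\dots,k\}}\tau^{|\mathcal I|}\Big\langle f_{|\mathcal I|},\bigotimes_{i\in \mathcal I}\varphi(z_i)\Big\rangle. \tag{2.3}$$

The summands are orthogonal. Those with $|\mathcal I|=j$ have Walsh degree $2j$ and total squared norm $\binom kj\tau^{2j}\|f_j\|^2\le\delta^{2j}\|f^{[j]}\|_2^2$. Lemma 2.7 and duality therefore give

$$\|\Theta f\|_{1+1/\delta}\le\|f\|_2,\qquad\|\Theta^*a\|_2\le\|a\|_{1+\delta}. \tag{2.4}$$

**Lemma 2.8.** *There is a constant $C$, depending only on $\delta$, such that for all $n\geq2$, $k\geq1$ and nonnegative $f\in L_2(E)$,*

$$\mathbb E(\Theta f)_-\le C\exp(-k^{1/12}/4)\,\|f\|_2 .$$

*Proof.* We may assume that $\|f\|_2=1$ and, by (2.4), that $k$ is large in terms of $\delta$. Constants below depend only on $\delta$. Put

$$\Lambda=k^{1/12},\quad m=\Big\lceil\frac{6\Lambda}{\log(1/\delta)}\Big\rceil,\quad\delta'=\sqrt{1-\delta^2},\quad\rho=\frac{20\sqrt{\Lambda m}}{\delta'},\quad\kappa=\tau\rho .$$

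Then $\delta^m\le e^{-6\Lambda}$ and $\Lambda\kappa\le Ck^{-1/3}$.

Let $\mathcal F$ be the space of sequences $u=(u_0,\dots,u_m)$, where $u_j$ is a symmetric $j$-tensor on $E$, with

$$\|u\|^2=\sum_{j=0}^m\rho^{-2j}\|u_j\|^2 .$$

For $u\ne0$ put $s(u)=u_0/\|u\|\in[-1,1]$. For $v\in E$ define $(\partial_vu)_j=u_{j+1}(v,\cdot)$, with $u_{m+1}=0$. These operators commute and are nilpotent. For an orthonormal basis $(e_\alpha)$ of $E$ we have $\sum_\alpha\|\partial_{e_\alpha}u\|^2\le\rho^2\|u\|^2$.

Take standard Gaussian vectors $g_1,\dots,g_k$, independent of each other and of the $z_i$, and set

$$X_i=I+\tau\partial_{\varphi(z_i)},\qquad Y_i=\exp\Big(\tau\partial_{g_i}-\frac{\tau^2}2\sum_\alpha\partial_{e_\alpha}^2\Big).$$

All these operators commute and are invertible. By (2.2),

$$(Y_iu)_j=\sum_{l=0}^{m-j}\frac{\tau^l}{l!}\,u_{j+l}(\mathrm{He}_l(g_i),\cdot). \tag{2.5}$$

First, we show that for every fixed $u\ne0$,

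$$\mathbb E\,e^{-\Lambda s(X_iu)}\le(1+C/k)\,\mathbb E\,e^{-\Lambda s(Y_iu)}. \tag{2.6}$$

By homogeneity let $\|u\|=1$, and put $\psi(Z)=s(u+Z)-s(u)$. Then $|\psi(Z)|\le2\|Z\|$. There are a linear form $\ell$ and a quadratic form $Q$, with norms bounded by absolute constants, such that

$$\psi(Z)=\ell(Z)+Q(Z)+O(\|Z\|^3),\qquad\psi(Z)^2=\ell(Z)^2+O(\|Z\|^3).$$

This is Taylor's formula when $\|Z\|\le1/2$, and it is immediate for larger $Z$. Put $Q'=\Lambda^2\ell^2/2-\Lambda Q$. The inequalities $-|t|^3/6\le e^t-1-t-t^2/2\le|t|^3e^{|t|}/6$ give

$$-C\Lambda^3\|Z\|^3\le e^{-\Lambda\psi(Z)}-1+\Lambda\ell(Z)-Q'(Z)\le C\Lambda^3\|Z\|^3e^{2\Lambda\|Z\|}. \tag{2.7}$$

The vector $Z=X_iu-u$ is a homogeneous Walsh polynomial of degree two, with mean zero and $\|Z\|_2\le\kappa$. Hence $\|Z\|_q\le q\kappa$ for $q\geq2$. Since $\Lambda\kappa$ is small,

$$\mathbb E\|Z\|^3e^{2\Lambda\|Z\|}\le\sum_{l\ge0}\frac{(2\Lambda)^l}{l!}\big((l+3)\kappa\big)^{l+3}\le C\kappa^3 .$$

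The term of degree $l$ in (2.5) has $L_2$ norm at most $\kappa^l$, and so $L_3$ norm at most $(\sqrt2\kappa)^l$. Thus $Z'=Y_iu-u$ has mean zero, $\|Z'\|_3\le C\kappa$ and $\|Z'-\tau\partial_{g_i}u\|_2\le C\kappa^2$.

The vectors $Z$ and $\tau\partial_{g_i}u$ have the same covariance. With $b=\mathbb EQ'(Z)=O(\Lambda^2\kappa^2)$, it follows from (2.7) that

$$\mathbb Ee^{-\Lambda\psi(Z)}\le1+b+C(\Lambda\kappa)^3,\qquad\mathbb Ee^{-\Lambda\psi(Z')}\ge1+b-C(\Lambda\kappa)^3 .$$

Since $(\Lambda\kappa)^3\le C/k$, this proves (2.6).

Next, let $\tilde f=f+e^{-\Lambda}$, $u^*=(\tilde f_0,\dots,\tilde f_m)$ and $w=Y_1\cdots Y_ku^*$. We show that

$$\mathbb P\big(s(w)<1/2\big)\le5e^{-2\Lambda}. \tag{2.8}$$

The vector $\xi=k^{-1/2}\sum_ig_i$ is standard Gaussian. Multiplying the exponentials gives

$$w_j=\sum_{l=0}^{m-j}\frac{\delta^l}{l!}\,\tilde f_{j+l}(\mathrm{He}_l(\xi),\cdot).$$

Define $\bar w\in\mathcal F$ by extending each sum to all $l\ge0$. For large $k$ we have $\delta^2+m/\rho^2\le\delta$, so

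$$\mathbb E\|w-\bar w\|^2=\sum_{l>m}\frac{\|f_l\|^2}{l!}\sum_{j\le m}\binom lj\frac{j!}{\rho^{2j}}\delta^{2(l-j)}\le\sum_{l>m}\frac{\|f_l\|^2}{l!}\Big(\delta^2+\frac m{\rho^2}\Big)^l\le e^{-6\Lambda}.$$

Let $f^\xi(g)=\tilde f(\delta\xi+\delta'g)$. Applying (2.2) to $\delta\xi+\delta'g$ shows that $(f^\xi)_j=(\delta')^j\bar w_j$ almost surely. In particular, $\bar w_0=\|f^\xi\|_1\ge e^{-\Lambda}$. Also $\mathbb E_\xi\|f^\xi\|_2^2\le4$. By Markov's inequality, outside an event of probability at most $5e^{-2\Lambda}$,

$$\|f^\xi\|_2\le e^\Lambda,\qquad\|w-\bar w\|\le e^{-2\Lambda}\le e^{-\Lambda}\bar w_0 .$$

There (2.1), with $q=4\Lambda$, gives for $1\le j\le m$

$$\|\bar w_j\|\le e\,(\delta')^{-j}\sqrt{j!}\,(4\Lambda)^{j/2}\bar w_0\le e\,(\rho/10)^j\bar w_0 .$$

Hence $\|\bar w\|^2\le(1+e^2/99)\bar w_0^2$, and (2.8) follows.

Finally, put $v=X_1\cdots X_ku^*$ and replace the factors $X_i$ by $Y_i$ one at a time. By commutativity, (2.6) applies after conditioning on the other factors. Together with (2.8), this gives

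$$\mathbb P(v_0\le0)\le\mathbb Ee^{-\Lambda s(v)}\le(1+C/k)^k\big(e^{-\Lambda/2}+5e^{-\Lambda}\big)\le Ce^{-\Lambda/2}.$$

The function $v_0-e^{-\Lambda}$ is the part of (2.3) with $|\mathcal I|\le m$. Thus $\|v_0\|_2\le2$ and $\|v_0-\Theta f\|_2\le e^{-\Lambda}+\delta^m$. The Cauchy–Schwarz inequality gives $\mathbb E(\Theta f)_-\le Ce^{-\Lambda/4}$. □

Two positive semidefinite matrices always have a nonnegative inner product. The next lemma gives a functional that behaves almost like an expectation, but under which two such matrices appear nearly opposite.

**Lemma 2.9.** *For every $\theta\in(0,1)$ there is $c>0$ with the following property. For all large $n$ there are a finite probability space $\Omega$, a mapping $X:\Omega\to\mathbb S^n_+$ with $\|X(\omega)\|=1$, and a linear functional $\mathcal L$ on kernels on $\Omega\times\Omega$ such that, with $\eta=\exp(-cn^{1/12})$:*

(i) *$\mathcal L(a\otimes1)=\mathcal L(1\otimes a)=\mathbb Ea$ and $|\mathcal L(a\otimes b)|\le\|a\|_2\|b\|_2$;*

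(ii) *$\mathcal L(a\otimes b)\ge-\eta$ whenever $a,b$ take values in $[0,1]$;*

(iii) *$\mathcal L(M)\ge-\eta(\operatorname{Var}a+\operatorname{Var}b)$ for every elementary kernel $M$ with arguments $a,b$;*

(iv) *$\mathcal L\langle X(\omega),X(\omega')\rangle\le-1+\theta$.*

*Proof.* Use $\Omega$ and $\Theta$ from (2.3), with $\delta^2=1-\theta/3$ and $k=\lfloor(\theta/12)^2n\rfloor$. Define

$$\mathcal L(a\otimes b)=\mathbb E\big[(\Theta^*a)(g)\,(\Theta^*b)(-g)\big].$$

Since $\Theta^*1=1$, part (i) follows from (2.4).

Let $\eta_0=C\exp(-k^{1/12}/4)$ as in Lemma 2.8. If $0\le a\le1$ and $f=(\Theta^*a)_-$, then

$$\|f\|_2^2=-\mathbb E[a\,\Theta f]\le\mathbb E(\Theta f)_-\le\eta_0\|f\|_2 .$$

So $\|(\Theta^*a)_-\|_2\le\eta_0$, and likewise for $b$. Both positive parts have norm at most one. Hence $\mathcal L(a\otimes b)\ge-2\eta_0$, which gives (ii).

For an event $G$ put $\pi(G)=\min\{\mathbb P(G),1-\mathbb P(G)\}$. Subtracting the means and using (2.4), we get

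$$\mathcal L(1_G\otimes1_{G'})\ge-4\big(\pi(G)\pi(G')\big)^{1/(1+\delta)}.$$

Fix $\vartheta\in(1/2,1/(1+\delta))$. A weighted geometric mean of this bound and the preceding one yields

$$\mathcal L(1_G\otimes1_{G'})\ge-\eta_1\big(\pi(G)\pi(G')\big)^\vartheta,\qquad\eta_1=4\eta_0^{1-\vartheta(1+\delta)}. \tag{2.9}$$

An elementary kernel can be written as

$$M=\iint_{s<t}\big(p'(s)q'(t)+p'(t)q'(s)\big)\big(1_{a<s}\otimes1_{b>t}+1_{a>t}\otimes1_{b<s}\big)\,ds\,dt,$$

and the weight lies in $[0,8]$. By Chebyshev's inequality, both $\pi(a<s)$ and $\pi(a>s)$ are at most $\min\{1,\operatorname{Var}a/(s-\mathbb Ea)^2\}$. Since $2\vartheta>1$, their $\vartheta$th powers have integrals at most $C\sqrt{\operatorname{Var}a}$. The same holds for $b$. Thus (2.9) gives $\mathcal L(M)\ge-C\eta_1\sqrt{\operatorname{Var}a\operatorname{Var}b}$, which proves (iii) after decreasing $c$.

For (iv), let $Y=(n\sqrt k)^{-1}\sum_{i=1}^kz_iz_i^{\mathsf T}$ and $X=Y/\|Y\|$. The diagonal entries of $Y$ equal $\sqrt k/n$. By (2.3), $\Theta^*Y_{ab}=\delta g_{ab}/n$ for $a<b$. Hence

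$$\mathcal L\langle Y(\omega),Y(\omega')\rangle=\frac kn-\delta^2\Big(1-\frac1n\Big).$$

Moreover $\|Y\|^2=(n^2k)^{-1}\sum_{i,j}\langle z_i,z_j\rangle^2\ge1$ and $\mathbb E\|Y\|^2=1+(k-1)/n$. It follows that $\|X-Y\|_2^2\le k/n$. By (i), replacing $Y$ with $X$ changes the displayed value by at most $3\sqrt{k/n}$. Therefore

$$\mathcal L\langle X(\omega),X(\omega')\rangle\le4\sqrt{k/n}-\delta^2(1-1/n)\le-1+\theta$$

for large $n$. □

## 3. Main results

We begin with the cost of an arbitrary nonexpansive mapping.

**Theorem 3.1.** *Let $D$ be a nonempty subset of the unit ball of $\mathbb R^d$, let $S:D\to\mathbb R^m$ be nonexpansive, and let $0<\varepsilon\le1$. Then*

(i) $N_\varepsilon(S)\le26\,\varepsilon^{-4}R_{\varepsilon^2}(S)^3$, *and this bound is achieved with the gate $s\mapsto s_+$ alone;*

(ii) $R_\varepsilon(S)\le75\,\varepsilon^{-1/2}\big(N_{\varepsilon/32}(S)+d+m\big)^{3/2}$.

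*Proof.* (i) Suppose that $R=R_{\varepsilon^2}(S)$ is finite. Since $r_S+\varepsilon^2\le5$, Lemma 2.4 gives $a,b:D\to\mathbb R_+^R$ with

$$r_S(x,y)+\varepsilon^2=4\langle a(x),b(y)\rangle,\qquad\|a\|\le\frac\varepsilon2,\qquad\|b\|\le\frac{5R}{2\varepsilon}.$$

The kernel $r_S$ is symmetric and vanishes on the diagonal. Hence $\langle a(x),b(x)\rangle=\varepsilon^2/4$ and $\langle\Delta a,\Delta b\rangle=-r_S/2$. With $w=b-a$, the second identity reads

$$\|x-y\|^2+\|\Delta b\|^2+\|\Delta a\|^2=\|\Delta S\|^2+\|\Delta w\|^2 .$$

So the correspondence $(x,b(x),a(x))\mapsto(Sx,w(x))$ preserves distances. It extends to an affine isometry on the affine hull of its domain. Composing with the projection onto that hull gives a nonexpansive affine mapping $U$ on the whole space.

Put $t=\lceil25R^2/\varepsilon^4\rceil$ and $b_0=0$, and define

$$(y_j,w_j)=U(x,b_{j-1},0),\qquad b_j=(w_j)_+,\qquad Tx=\frac1t\sum_{j=1}^ty_j. \tag{3.1}$$

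To see that $T$ is a scheme, take as its state after $j$ steps

$$t^{-1/2}(y_1,\dots,y_j,\underbrace{x,\dots,x}_{t-j},b_j).$$

The initial state is an isometric image of $x$. Each step applies a rescaled copy of $U(\cdot,\cdot,0)$ to two blocks, followed by $R$ gates. The output is a linear function of norm one of the last state. The size is $tR\le26R^3/\varepsilon^4$.

Fix $x\in D$ and write $a,b,w$ for their values at $x$. With $a_j=(w_j)_-$, we have $w_j-w=(b_j-b)-(a_j-a)$. The four vectors on the right are nonnegative and $\langle a_j,b_j\rangle=0$, so

$$\langle b_j-b,a_j-a\rangle\le\langle b,a\rangle=\varepsilon^2/4 .$$

Thus $\|b_j-b\|^2\le\|w_j-w\|^2+\varepsilon^2/2$. Since $U$ is nonexpansive,

$$\|y_j-Sx\|^2+\|b_j-b\|^2\le\|b_{j-1}-b\|^2+\|a\|^2+\varepsilon^2/2 .$$

Summing over $j$ and using convexity, we obtain $\|Tx-Sx\|^2\le\|b\|^2/t+3\varepsilon^2/4\le\varepsilon^2$.

(ii) Let $T$ be a scheme of finite size $N$ with error at most $\delta=\varepsilon/32$, and put $\nu=N+d+m$. The kernel $r_T$ is the sum of the defects of the factors of $T$, evaluated at the successive states.

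The gates contribute $N$ elementary kernels. Their arguments are nonexpansive functions of $x$, so each ranges over an interval of length at most $2$. Every state is an affine function of $x$ and the $N$ gate outputs. The affine factors therefore contribute a positive semidefinite quadratic form in $d+N$ increments. This form equals $\|\Delta g\|^2$ for some $g:D\to\mathbb R^{d+N}$, and $\|\Delta g\|\le\|x-y\|\le2$. So it is a sum of $d+N$ squares covered by Lemma 2.5.

Fix $x_0\in D$ and put

$$e=T-S,\qquad s=T+S-(T+S)(x_0),\qquad h^\pm=\frac e{\sqrt\delta}\pm\frac{\sqrt\delta}4s .$$

Then $\|h^\pm\|\le2\sqrt\delta\le1$ and $r_S-r_T=\langle\Delta e,\Delta s\rangle=\|\Delta h^+\|^2-\|\Delta h^-\|^2$. Consequently

$$\begin{aligned}r_S(x,y)+\varepsilon/2={}&r_T(x,y)+\|\Delta h^+\|^2+\|h^-(x)+h^-(y)\|^2\\&+\big(8\delta-2\|h^-(x)\|^2\big)+\big(8\delta-2\|h^-(y)\|^2\big).\end{aligned}$$

The last two terms are nonnegative and have rank at most one. The others form a sum of at most $2\nu$ kernels covered by Lemma 2.5. Apply that lemma with $l=\lceil8\sqrt{\nu/\varepsilon}\rceil$. The added constants total at most $\varepsilon/2$, and one further term accounts for the remainder. Thus $R_\varepsilon(S)\le8l\nu+3\le75\nu^{3/2}\varepsilon^{-1/2}$. □

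Applied to a finite net of a compact set, part (i) recovers the density theorem of [9]. Parts (i) and (ii) together show that general gates save at most a polynomial over the projection onto a half-line.

Next, we show that for projections the algorithm (1.2) is as efficient as any scheme, up to a polynomial.

**Theorem 3.2.** *Let $K\subset\frac12\mathbb B\subset\mathbb R^d$ be nonempty, closed and convex. Regard $P_K$ as a mapping on $\mathbb B$, and let $0<\varepsilon\le1/2$.*

(i) *We have $\operatorname{xc}_\varepsilon(K)\le R_{\varepsilon^2}(P_K)$.*

(ii) *Let $R=\operatorname{xc}_{\varepsilon^2/14}(K)+1$. There is an SVIP with $H_1=H_2=\mathbb R^{d+R}$, $\|A\|=1$ and coordinatewise $B_1,B_2$ with the following property. For $x\in\mathbb B$, run the anchored form of (1.2) from $(x,0)$, with $S=I$, $\beta=1/2$ and $\alpha_n=1/(n+2)$. Then the first $d$ coordinates of $x_n$ are within $\varepsilon$ of $P_Kx$ for all $n\ge CR^2\varepsilon^{-8}$, where $C$ is absolute.*

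*Proof.* Let $h$ be the support function of $K$.

(i) For a unit vector $\zeta$, choose $p\in K$ with $\langle\zeta,p\rangle=h(\zeta)$. Then $p+\varepsilon\zeta\in\mathbb B$ projects to $p$. For $y\in K$,

$$r_{P_K}(p+\varepsilon\zeta,y)+\varepsilon^2=2\varepsilon\big(h(\zeta)+\varepsilon-\langle\zeta,y\rangle\big).$$

So $h(\zeta)+\varepsilon-\langle\zeta,y\rangle=\langle a(\zeta),b(y)\rangle$ with $R_{\varepsilon^2}(P_K)$ nonnegative terms. The equations $\langle\zeta,y\rangle+\langle a(\zeta),b\rangle=h(\zeta)+\varepsilon$, for all $\zeta$, define an affine subspace of pairs $(y,b)$. Together with $b\geq0$, they give a lift of a polyhedron between $K$ and $K+\varepsilon\mathbb B$.

(ii) Put $\eta=\varepsilon^2/14$. Lemma 2.4 gives a nonnegative factorization with $R$ terms,

$$h(\zeta)+\eta-\langle\zeta,y\rangle=\langle a(\zeta),b(y)\rangle,\qquad\|a\|\le2R/\eta,\qquad\|b\|\le\eta ,$$

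for unit vectors $\zeta$ and $y\in K$. Define

$$W=\{(y,b):\langle\zeta,y\rangle+\langle a(\zeta),b\rangle=h(\zeta)+\eta\text{ for all }\zeta\},\qquad G=\mathbb R^d\times\mathbb R^R_+ .$$

Let $A$ be the orthogonal projector onto the normal space of $W$. Let $B_1$ and $B_2$ be the normal cone operators of $G$ and of the singleton $A(W)$. Then $\Gamma=G\cap W$ and $u_n=P_G((x_n+P_Wx_n)/2)$.

The point $x^*=(P_Kx,b(P_Kx))$ belongs to $\Gamma$, and $\|x_n-x^*\|\le\|x_0-x^*\|\le2$. Lemma 2.6 gives $\operatorname{dist}(x_n,G)\le\|x_n-u_n\|\le4/(n+1)$. Also

$$\tfrac34\operatorname{dist}(x_n,W)^2\le\|x_n-x^*\|^2-\|u_n-x^*\|^2\le\frac{16}{n+1}.$$

Write $x_n=(y_n,b_n)$. Since $a(\zeta)\ge0$, for every $\zeta$ we have

$$\langle\zeta,y_n\rangle-h(\zeta)\le\eta+\frac{3R}\eta\big(\operatorname{dist}(x_n,W)+\operatorname{dist}(x_n,G)\big).$$

Hence $\operatorname{dist}(y_n,K)\le\eta+27R/(\eta\sqrt{n+1})$.

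The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ and the variational characterization of $P_Kx$ give

$$\begin{aligned}(n+2)\|x_{n+1}-x^*\|^2-(n+1)\|x_n-x^*\|^2&\le2\langle x_0-x^*,x_{n+1}-x^*\rangle\\&\le3\operatorname{dist}(y_{n+1},K)+4\eta .\end{aligned}$$

Summing, we obtain $\|x_n-x^*\|^2\le7\eta+166R/(\eta\sqrt{n+1})$. This is at most $\varepsilon^2$ when $n\ge CR^2\varepsilon^{-8}$. □

By Lemma 2.3 and Theorems 3.1 and 3.2, the following are equivalent for a family of such sets $K$, where "polynomial" refers to $d$ and $1/\varepsilon$:

- $P_K$ is approximated within $\varepsilon$ by schemes of polynomial size;
- $\operatorname{xc}_\varepsilon(K)$ is polynomial;
- on some coordinatewise SVIP of polynomial dimension, the anchored form of (1.2) with $S=I$ approximates $P_K$ within $\varepsilon$ in polynomially many steps.

In Hilbert space, one step of (1.2) may contain infinitely many gates. The next theorem shows that even this does not make the semidefinite cone accessible.

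**Theorem 3.3.** *For every $\varepsilon\in(0,1/2)$ and $\ell\ge1$ there is $c>0$ such that the following holds for all large $n$. If $T:\mathbb S^n\to\mathbb S^n$ is a scheme with $t$ rounds, of finite or infinite size, and*

$$\|\ell\,T(X)-P_+X\|\le\varepsilon\qquad\text{whenever }\|X\|\le1,$$

*then $t\ge\exp(cn^{1/12})$. The linear mapping $X\mapsto X/2$ has error exactly $1/2$.*

*Proof.* Apply Lemma 2.9 with $\theta=(1-2\varepsilon)^2/(4\ell^2)$. For mappings $f,f'$ from $\Omega$ into a Hilbert space, put

$$[f,f']^2=\mathcal L\|f(\omega)-f'(\omega')\|^2 .$$

By Lemma 2.9(i), this number lies between $(\|f\|_2-\|f'\|_2)^2$ and $(\|f\|_2+\|f'\|_2)^2$. It is therefore a nonnegative quadratic form in the pair $(f,f')$, and $[\cdot,\cdot]$ is a seminorm. By parts (i) and (iv),

$$[X,0]=1,\qquad[X,-X]^2\le2\theta. \tag{3.2}$$

If $U$ is nonexpansive and affine with linear part $U'$, its defect is $\|(I-U'^*U')^{1/2}(x-y)\|^2$. Hence $[Uf,Uf']\le[f,f']$.

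If $\Sigma$ is coordinatewise, apply Lemma 2.9(iii) to each coordinate. Since $\Omega$ is finite, we may sum over the coordinates to obtain

$$[\Sigma f,\Sigma f']^2\le[f,f']^2+\eta(\operatorname{Var}f+\operatorname{Var}f').$$

Here $\operatorname{Var}f=\frac12\mathbb E\|f(\omega)-f(\omega')\|^2$ for independent $\omega,\omega'$. This variance does not increase under nonexpansive mappings, and $\operatorname{Var}(\pm X)\le1$. Following the pair $(X,-X)$ through the scheme, we get

$$[T(X),T(-X)]^2\le2\theta+2t\eta. \tag{3.3}$$

Now $P_+X=X$ and $P_+(-X)=0$. So (3.2) and the triangle inequality give

$$1=[X,0]\le\ell\,[T(X),T(-X)]+2\varepsilon .$$

Thus the left side of (3.3) is at least $4\theta$, and $t\ge\theta/\eta$. Decreasing $c$ absorbs the factor $\theta$.

Finally, diagonalization shows that $\|P_+X-X/2\|=\|X\|/2$ for every $X\in\mathbb S^n$. □

Theorem 3.3 applies to (1.2) through Lemma 2.3. Let $H_1$ contain $\mathbb S^n$, let $B_1,B_2$ be coordinatewise, and let $S$ be affine. Whatever $A$ and the auxiliary variables are, the anchored algorithm needs $\exp(cn^{1/12})$ iterations before its $\mathbb S^n$-component approximates $P_+x_0$ within a fixed $\varepsilon<1/2$ for all $x_0$ in the unit ball of $\mathbb S^n$. With $S=P_+$ and $B_1=B_2=0$, the iterates are $\alpha_nx_0+(1-\alpha_n)P_+x_0$, and one step with small $\alpha_0$ suffices. So the nonexpansive mapping in (1.2) cannot in general be absorbed into a coordinatewise split inclusion at polynomial cost.

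After rescaling, the theorem also applies to networks of arbitrary width with nonexpansive scalar activations whose weight norms have product at most $\ell$.

## 4. An extension of the lower bound

The functional of Lemma 2.9 also obstructs approximation of the semidefinite cone by linear programs, regardless of the algorithm used to solve them.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, every lift of a polyhedron $Q$ with*

$$\mathbb S^n_+\cap\mathbb B\subset Q\subset\mathbb S^n_++\varepsilon\mathbb B$$

*has size at least $\exp(cn^{1/12})$. For every fixed $\varepsilon>1$ there is such a polyhedron with a lift of size polynomial in $n$.*

*Proof.* Let $Q$ have a lift of size $R$, and apply Lemma 2.9 with $\theta=(1-\varepsilon)/2$. Each $X(\omega)$ belongs to $Q$, and each affine function $\varepsilon+\langle\cdot,X(\omega')\rangle$ is nonnegative on $Q$. By Lemma 2.4,

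$$\varepsilon+\langle X(\omega),X(\omega')\rangle=2\sum_{j=1}^{R+1}a_j(\omega)b_j(\omega'),\qquad0\le a_j,b_j\le1 .$$

Apply $\mathcal L$ to both sides. Parts (ii) and (iv) of Lemma 2.9 give

$$-\theta=\varepsilon-1+\theta\ge-2(R+1)\eta .$$

So $R+1\ge\theta/(2\eta)$, which proves the lower bound after decreasing $c$.

For fixed $\varepsilon>1$, Ben-Tal and Nemirovski [3] construct a polyhedron $Q$ with $\mathbb B\subset Q\subset\varepsilon\mathbb B$ and a lift of size polynomial in the dimension. It satisfies both inclusions. □
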